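# Steplength optimization on all levels of a symmetric multigrid V-cycle

Claude

*Autonomous unpublished manuscript*

**Summary.** For symmetric positive definite problems we study V-cycles with mutually adjoint, nonexpansive pre- and post-smoothers. The steplength is optimized on the finest level and on any set of coarser levels. Suppose that some choice of fixed steplengths gives contraction numbers at most $\mu<1$ on those coarser levels and $\sigma<1$ on the finest. We prove that the optimized cycle has contraction number at most $(\mu+\sigma)/(1+\mu\sigma)$, and that no smaller bound holds for all numbers of levels. This contains Reusken's uniform estimate for one steplength, and it gives level-independent convergence in cases where that estimate tends to one. We also treat a second steplength rule and sharpen Reusken's estimate based on accumulative weight functions.

## 1. Introduction

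Scaling the coarse grid correction is a common way to repair a slow multigrid cycle. In aggregation methods it is called overcorrection, see for example [1], [6], [2]. In [9] Reusken analyzes the steplength that minimizes the energy. If the basic iteration is linear and its error operator is symmetric positive semi-definite with energy norm $\lambda<1$, he obtains the contraction number $\lambda/(2-\lambda)$ (Theorems 1 and 3 of [9]). Optimization makes a cycle nonlinear, so this result applies on one level only. Optimization on all levels is mentioned in [9, Remark 4.2] but is not analyzed there.

That algorithm is the case of one inner iteration in the K-cycle, or nonlinear AMLI-cycle. The level-independent bounds of Notay and Vassilevski [8] for this cycle require more inner iterations. Hu, Vassilevski and Xu [4] include the case of one iteration. For Galerkin coarse grid operators their comparison theorem gives the contraction number $\sqrt\lambda$, and they prove uniform convergence under the classical assumptions for the V-cycle. Levelwise line searches in a different cycle, for conforming finite elements, are analyzed in [7]. To our knowledge no earlier estimate shows that one steplength per level can make a degenerating symmetric V-cycle uniformly convergent.

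Here we compare the optimized cycle with every linear cycle that has fixed steplengths on the same levels. The algorithm does not use these steplengths. If one such linear cycle has contraction numbers at most $\mu<1$ on the optimized coarse levels and $\sigma<1$ on the finest level, then the error iteration $F$ of the optimized cycle satisfies

$$\|F(v)\|\le\frac{\mu+\sigma}{1+\mu\sigma}\,\|v\| .$$

No Galerkin condition or approximation property is needed. Reusken's bound is the case $\mu=0$, $\sigma=\lambda/(2-\lambda)$. As a level-independent bound ours is best possible, and the condition $\mu<1$ cannot be relaxed.

For Galerkin cycles whose basic contraction numbers are at most $\lambda<1$ on all levels, we also improve $\sqrt\lambda$ to $\lambda\sqrt{2/(1+\lambda^2)}$. This is within a factor $\sqrt2$ of the worst case.

The main estimate covers, in effect, overcorrection factors below two. A second rule, which scales the correction after post-smoothing, has no such limit. For the cell-centered Poisson problem on a cube, with suitable polynomial smoothing, it makes the Galerkin V-cycle with piecewise constant prolongation uniformly convergent.

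Finally, for one steplength we improve Theorem 2 of [9]. We remove its restriction on the weight function and obtain a constant that is attained in an explicit parameter range.

Section 2 sets up a general framework, section 3 contains the estimates, and section 4 deals with multigrid methods.

## 2. Nested iterative methods with steplength parameters

For $0\le l\le k$ let $U_l$ be a finite dimensional real space with scalar product $\langle\cdot,\cdot\rangle$, and let $L_l$ be symmetric positive definite on $U_l$. From now on norms, adjoints $^*$, symmetry and operator inequalities refer to the energy inner products $(u,v)=\langle L_lu,v\rangle$.

Let $v=L_l^{-1}f-u$ be the error of an approximation $u$. The correction in a direction $d$ with optimal steplength is

$$\Pi_dv=\frac{(v,d)}{\|d\|^2}\,d=\frac{\langle f-L_lu,d\rangle}{\langle L_ld,d\rangle}\,d\qquad(\Pi_0v:=0).$$

We are given symmetric positive semi-definite operators $R_l$ on $U_l$ and linear maps $T_l:U_l\to U_{l-1}$. In section 4, $R_lv$ is the correction produced by smoothing alone and $T_lv$ is the solution of the coarse grid problem.

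**Method A.** Choose $J\subset\{0,\dots,k-1\}$ and put

$$D_0(v)=R_0v,\qquad D_l(v)=R_lv+T_l^*C_{l-1}(T_lv),$$

where $C_l(v)=\Pi_{D_l(v)}v$ for $l\in J\cup\{k\}$ and $C_l(v)=D_l(v)$ otherwise. The error iteration is $F(v)=v-C_k(v)$.

**Method B.** Put

$$\tilde D_0(v)=R_0v,\qquad \tilde D_l(v)=R_lv+\Pi_yv\quad\text{with }y=T_l^*\tilde D_{l-1}(T_lv).$$

The error iteration is $\tilde F(v)=v-\Pi_{\tilde D_k(v)}v$.

All these maps are homogeneous of degree one. For comparison we take fixed steplengths $\omega_0,\dots,\omega_k>0$ and define symmetric positive semi-definite operators by

$$B_0=R_0,\qquad B_l=R_l+\omega_{l-1}T_l^*B_{l-1}T_l. \tag{1}$$

The *basic method* has all $\omega_l=1$. Its error operators $I-B_l$ are denoted by $M_l$. With $k=0$ and $R_0=I-M$, Method A is the method of [9, section 3].

For symmetric $H\ge0$ write $|z|_H=(Hz,z)^{1/2}$, and define the ellipsoid

$$E_\mu(H,v)=\{x:\ (x-Hv,z)\le\mu\,|v|_H\,|z|_H\ \text{ for all }z\}.$$

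**Lemma 2.1.** Let $R,G,H$ be symmetric positive semi-definite, let $T$ be linear and let $\mu\ge0$.

(a) $E_\mu(H,v)$ is convex, and $E_\mu(\omega H,v)=\omega E_\mu(H,v)$ for $\omega>0$. If $H$ is invertible, $E_\mu(H,v)$ is the ball $|x-Hv|_{H^{-1}}\le\mu|v|_H$.

(b) If $x\in E_\mu(G,Tv)$ and $|r-1|\le\mu$, then $rRv+T^*x\in E_\mu(R+T^*GT,v)$.

(c) If $G,H$ are invertible and $R+T^*GT\le H$, then for all $v,x$

$$|Rv+T^*x|_{H^{-1}}^2\le|v|_R^2+|x|_{G^{-1}}^2 .$$

*Proof.* (a) This follows from the definition, since $|\cdot|_{H^{-1}}$ is the norm dual to $|\cdot|_H$.

(b) Put $B=R+T^*GT$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}(rRv+T^*x-Bv,z)&=(r-1)(Rv,z)+(x-GTv,Tz)\\&\le\mu\big(|v|_R|z|_R+|Tv|_G|Tz|_G\big)\le\mu|v|_B|z|_B .\end{aligned}$$

(c) In the same way,

$$(Rv+T^*x,z)\le|v|_R|z|_R+|x|_{G^{-1}}|Tz|_G\le\big(|v|_R^2+|x|^2_{G^{-1}}\big)^{1/2}|z|_H .\qquad\square$$

## 3. Error reduction due to optimized steplengths

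We measure corrections in the geometry of the comparison method, and return to the energy norm only on the finest level. The first lemma shows that an energy-optimal steplength is nearly optimal in that geometry too.

**Lemma 3.1.** Let $H$ be symmetric with $\|I-H\|\le\mu<1$, and let $v\neq0$. Suppose that some multiple of $d$ lies in $E_\mu(H,v)$. Then $d\ne0$, and $r\,\Pi_dv\in E_\mu(H,v)$ for some $r\in[1-\mu,1+\mu]$.

*Proof.* The ball $E_\mu(H,v)$ does not contain $0$, because $|Hv|_{H^{-1}}=|v|_H>0$. So $d\ne0$. The multiple of $d$ nearest to the center $Hv$ in the norm $|\cdot|_{H^{-1}}$ lies in the ball. This multiple is

$$\frac{(d,v)}{|d|_{H^{-1}}^2}\,d=r\,\Pi_dv,\qquad r=\frac{\|d\|^2}{|d|^2_{H^{-1}}}\in[1-\mu,1+\mu].\qquad\square$$

The next lemma is a known perturbed Kantorovich inequality. The reflection argument is the one in [5, Lemma 2.3], where it is traced to Neymeyr.

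**Lemma 3.2.** Let $H$ be symmetric with $\|I-H\|\le\sigma<1$. If some multiple of $d$ lies in $E_\delta(H,v)$, where $0\le\delta<1$, then

$$\|v-\Pi_dv\|\le\frac{\delta+\sigma}{1+\delta\sigma}\|v\|.$$

*Proof.* We may assume $v\ne0$. Let $x$ be that multiple and $e=H^{-1/2}x-H^{1/2}v$, so that $\|e\|\le\delta\|H^{1/2}v\|$. A suitable multiple $Z$ of a reflection or of the identity satisfies $ZH^{1/2}v=e$ and $\|Z\|\le\delta$. Then $x=Gv$, where $G=H^{1/2}(I+Z)H^{1/2}$ is symmetric with spectrum in $[(1-\delta)(1-\sigma),(1+\delta)(1+\sigma)]$. Hence

$$\|v-\Pi_dv\|\le\Big\|v-\frac{Gv}{1+\delta\sigma}\Big\|\le\frac{\delta+\sigma}{1+\delta\sigma}\|v\|.\qquad\square$$

**Theorem 1.** For Method A, with any $k$ and $J$, the following holds for all $v\in U_k$.

(a) Let $\mu,\sigma\in[0,1)$. Suppose there are $\omega_l>0$, with $\omega_l=1$ for $l\notin J\cup\{k\}$, such that

$$\|I-\omega_lB_l\|\le\mu\quad(l\in J),\qquad\|I-\omega_kB_k\|\le\sigma. \tag{2}$$

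Then

$$\|F(v)\|\le\frac{\mu+\sigma}{1+\mu\sigma}\,\|v\|.$$

(b) Suppose that $R_0\le I$, that $R_l+T_l^*T_l\le I$ for $1\le l\le k$, and that $\|M_l\|\le\lambda<1$ for $l\in J\cup\{k\}$. Then

$$\|F(v)\|\le\lambda\sqrt{\frac{2}{1+\lambda^2}}\;\|v\|.$$

*Proof.* (a) We prove by induction on $l$ that for every $v\in U_l$

$$rD_l(v)\in E_\mu(B_l,v)\quad\text{for some }r\in[1-\mu,1+\mu]. \tag{3}$$

For $l=0$ take $r=1$. Assume (3) on level $l-1$ and put $w=T_lv$. Then

$$rC_{l-1}(w)\in E_\mu(\omega_{l-1}B_{l-1},w)\quad\text{for some }r\in[1-\mu,1+\mu].$$

Indeed, for $w=0$ this is trivial, and for $l-1\notin J$ it is the induction hypothesis. In the remaining case it follows from that hypothesis, Lemma 2.1(a) and Lemma 3.1 with $H=\omega_{l-1}B_{l-1}$. Since

$$rD_l(v)=rR_lv+T_l^*\big(rC_{l-1}(w)\big),$$

Lemma 2.1(b) gives (3) on level $l$.

For $l=k$ we find that a multiple of $D_k(v)$ lies in $E_\mu(\omega_kB_k,v)$. Lemma 3.2 completes the proof.

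(b) Take all $\omega_l=1$. By induction $0\le B_l\le I$. Put $a=1-\lambda$. We claim that both $x=D_l(v)$ and $x=C_l(v)$ satisfy

$$\|x\|^2\le(x,v),\qquad ax\in E_\lambda(B_l,v). \tag{4}$$

For $D_0$ this follows from $0\le R_0\le I$ and the Cauchy–Schwarz inequality. It passes from $C_{l-1}$ to $D_l$ by Lemma 2.1(c) with $G=I$, $H=I$ and by Lemma 2.1(b) with $r=a$.

It remains to pass from $d=D_l(v)$ to $C_l(v)$ when $l\in J\cup\{k\}$ and $v\ne0$. By Lemma 3.1, $d\neq0$, so $C_l(v)=\tau d$ with $\tau=(d,v)/\|d\|^2\ge1$. The first relation in (4) holds for $\tau d$ with equality. The convex set $E_\lambda(B_l,v)$ contains $ad$ and, by Lemma 3.1, it contains $r\tau d$ for some $r\ge a$. As $a\le a\tau\le r\tau$, it contains $a\tau d$. This proves (4).

Now let $\|v\|=1$, $x=C_k(v)$, $B=B_k$ and $c=1+\lambda$. Put $\xi=\|x\|^2=(x,v)=1-\|F(v)\|^2$. Expanding $|ax-Bv|_{B^{-1}}^2\le\lambda^2|v|_B^2$ and dividing by $a$ gives

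$$a|x|^2_{B^{-1}}+c|v|_B^2\le2\xi. \tag{5}$$

Let $g=2a/(3-\lambda)$, so $g\le a$. For $b\in[a,1]$ we have $b+a/b\le1+a$, and therefore

$$(a/b-g)(b-g)\ge(a-g)(1-g)=\frac{a^2c}{(3-\lambda)^2}=\frac{g^2c}{4}.$$

Both factors on the left are nonnegative. It follows that for all real $s,t$

$$(a/b)s^2+cbt^2\ge g(s^2+cst+ct^2).$$

The spectrum of $B$ lies in $[a,1]$. Apply the last inequality to the coordinates $s,t$ of $x,v$ in an orthonormal eigenvector basis of $B$, and sum. With (5) we get $g\big((1+c)\xi+c\big)\le2\xi$, that is, $(1+\lambda^2)\xi\ge1-\lambda^2$. Thus $\|F(v)\|^2\le2\lambda^2/(1+\lambda^2)$. $\square$

**Remark 3.3.** Let $J=\emptyset$ and $0\le M_k\le\lambda I$ with $\lambda<1$. Part (a) with $\mu=0$ and $\omega_k=2/(2-\lambda)$ gives the bound $\lambda/(2-\lambda)$ of [9]. For general $J$ the bound in (a) may be minimized over all admissible $\omega_l$. The bound in (b) is smaller than $\sqrt\lambda$ for every $\lambda\in(0,1)$, because $2\lambda<1+\lambda^2$.

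If the smoother removes some error component completely, then $\|B_l\|\ge1$, and (2) forces $\omega_l<2$. For Method B the condition is placed on $B_l$ itself, and this restriction disappears.

**Theorem 2.** Suppose there are $\omega_l>0$ such that $\|I-B_l\|\le\mu<1$ for $0\le l\le k$. Then for all $v\in U_k$

$$\|\tilde F(v)\|\le\frac{\delta+\mu}{1+\delta\mu}\,\|v\|,\qquad\delta=(2-\mu)^{-1/2}<1 .$$

*Proof.* Put $c=1-\delta^2=(1-\mu)/(2-\mu)$. We show by induction that, for $v\ne0$ and $d=\tilde D_l(v)$,

$$(d,v)>0,\qquad Q:=\frac{(d,v)^2}{|d|^2_{B_l^{-1}}}\ge c\,|v|_{B_l}^2 . \tag{6}$$

If $l=0$ or $T_lv=0$, then $d=B_lv$ and (6) is clear.

Otherwise put $w=T_lv$, $G=\omega_{l-1}B_{l-1}$ and $H=B_l$. By the induction hypothesis $(y,v)=(\tilde D_{l-1}(w),w)>0$. So $\Pi_yv=T_l^*x$, where $x$ is a positive multiple of $\tilde D_{l-1}(w)$. Define

$$\xi=(x,w)=\|T_l^*x\|^2,\qquad\nu=|x|^2_{G^{-1}},\qquad r=\xi/\nu,\qquad\Delta=|v|_{R_l}^2 .$$

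Then $(d,v)=\xi+\Delta>0$ and $|v|_H^2=|w|_G^2+\Delta$. The induction hypothesis gives $r\xi\ge c|w|_G^2$. It therefore suffices to prove $Q\ge r\xi+c\Delta$.

By Lemma 2.1(c) we have $\xi/(1+\mu)\le|T_l^*x|^2_{H^{-1}}\le\nu$. Hence $0<r\le1+\mu$.

Suppose first that $r\ge c$. Then $r(2-r)\ge\min\{c(2-c),1-\mu^2\}\ge c$. Lemma 2.1(c) gives $|d|^2_{H^{-1}}\le\nu+\Delta$, so

$$Q\ge2r(d,v)-r^2|d|^2_{H^{-1}}\ge r\xi+r(2-r)\Delta\ge r\xi+c\Delta .$$

Suppose next that $r<c$. We have $|T_l^*x|_{H^{-1}}^2\le\xi/(1-\mu)$ and $|R_lv|^2_{H^{-1}}\le\Delta$. Thus

$$|d|^2_{H^{-1}}\le\Big(\sqrt{\tfrac{\xi}{1-\mu}}+\sqrt\Delta\Big)^2\le\Big(\frac1{1-\mu}+1\Big)(\xi+\Delta)=\frac{\xi+\Delta}{c},$$

and $Q\ge c(\xi+\Delta)\ge r\xi+c\Delta$. This proves (6).

On level $k$ we obtain

$$\min_t|td-B_kv|^2_{B_k^{-1}}=|v|_{B_k}^2-Q\le\delta^2|v|^2_{B_k}.$$

Now apply Lemma 3.2 with $H=B_k$ and $\sigma=\mu$. $\square$

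**Estimates in terms of weight functions.** We return to one steplength. Let $k=0$, and let $M=I-R_0$ be positive semi-definite with $0<\lambda=\|M\|<1$. As in [9], the accumulative weight function of $v\neq0$ is $\psi_v(t)=\|P_tv\|/\|v\|$. Here $P_t$ is the spectral projection of $M$ for the interval $[t\lambda,\lambda]$.

**Theorem 3.** In this setting let $Mv\ne0$, $\beta\in(0,1]$ and $\theta=\beta^{-1}\int_0^\beta\psi_v(t)^2dt$. Then

$$\frac{\|F(v)\|}{\|Mv\|}\le\frac{\sqrt{(1+\beta)^2-4\beta\theta}}{1+\beta-2\lambda\beta\theta}. \tag{7}$$

Given $\lambda,\beta\in(0,1)$ and $\theta\in(0,1]$ with $\lambda(1+\beta-2\beta\theta)\le1-\beta$, there are $M$ and $v$ for which equality holds.

*Proof.* Let $\|v\|=1$ and $m_j=\lambda^{-j}(M^jv,v)$. For $x\in[0,1]$ we have

$$x^2\le(1+\beta)x-\min\{x,\beta\},$$

with equality at $0$, $\beta$ and $1$. Average this over the eigenvalues $x$ of $M/\lambda$, weighted by the squared components of $v$. The average of $\min\{x,\beta\}$ is $\beta\theta$, so

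$$m_2\le(1+\beta)m_1-\beta\theta. \tag{8}$$

Put $y=Mv$, $z=v-y$, $s=\lambda(1+\beta)$ and $t=\lambda^2\beta\theta$. Then $t>0$ and $s-2t>0$. Multiplying (8) by $\lambda^2$ and inserting $v=y+z$ gives

$$(1-s+t)\|y\|^2+t\|z\|^2\le(s-2t)(y,z).$$

Consequently

$$\frac{(y,z)^2}{\|y\|^2\|z\|^2}\ge\frac{4t(1-s+t)}{(s-2t)^2}=1-\frac{s^2-4t}{(s-2t)^2}.$$

This is trivial if $1-s+t\le0$, and otherwise it follows from the arithmetic–geometric mean inequality. Since $F(v)=y-\Pi_zy$, we obtain (7).

For equality take $M=\operatorname{diag}(0,\beta\lambda,\lambda)$. Let the squared components of $v$ be $1-\theta$, $\theta-u$ and $u$, with $0\le u\le\theta$. Then (8) is an equality. It remains to find a zero of

$$h(u)=(1-s+t)\|y\|^2-t\|z\|^2=\lambda^2\big[(1-s)m_2-\beta\theta(1-2\lambda m_1)\big].$$

A zero exists because

$$h(0)=\lambda^2\beta\theta\big[\beta-1-\lambda\beta(1+\beta-2\theta)\big]\le0,\qquad h(\theta)=\lambda^2\theta\big[1-\beta-\lambda(1+\beta-2\beta\theta)\big]\ge0 .\qquad\square$$

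**Remark 3.4.** Put $\psi=\psi_v(\beta)$, and write the mean of $\psi_v$ over $[0,\beta]$ as $\psi+(1-\psi)W$ with $W\in[0,1]$. For $\psi\ge2/3$, Theorem 2(a) of [9] gives the bound

$$\frac{\sqrt{(1+\beta)^2-4\beta\theta'}}{(1+\beta)(1-\lambda)},\qquad\theta'=1-2(\psi^{-1}-1)(1-\beta W).$$

By the Cauchy–Schwarz inequality $\theta\ge(1-(1-\psi)(1-W))^2\ge\theta'$. Also $1+\beta-2\lambda\beta\theta\ge(1+\beta)(1-\lambda)$. So (7) implies that result, and it needs no condition on $\psi$. For example, with $\beta=3/4$, $\psi=0.93$, $W=0.9$ and $\lambda\to0$, the bound drops from $0.26$ to at most $0.185$.

## 4. Optimized steplengths in multigrid methods

Let $U_l=\mathbb R^{n_l}$, with prolongations $p=p_l:U_{l-1}\to U_l$ and restrictions $p^T$. Then $p^*=L_{l-1}^{-1}p^TL_l$. We assume that pre-smoothing has a linear error operator $K_l$ with $\|K_l\|\le1$, and that post-smoothing has error operator $K_l^*$.

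Smoothing together with a coarse grid correction $x$ turns an error $v$ into $K_l^*(K_lv-px)$. So the V-cycle has the form of section 2, with

$$R_0=I,\qquad R_l=I-K_l^*K_l,\qquad T_l=p^*K_l .$$

In the Galerkin case $L_{l-1}=p^TL_lp$, the operator $P=pp^*$ is an orthogonal projection. Then $R_l+T_l^*T_l=I-K_l^*(I-P)K_l\le I$, as Theorem 1(b) requires.

**Algorithm.** The following function approximates $L_l^{-1}f$. A scaling is skipped if its direction is zero.

```
function D(l,f);
if l = 0 then D := L_0^{-1} f else
begin
  u := pre_l(0,f);  g := p^T (f - L_l u);  x := D(l-1,g);
  Method A:  if l-1 in J then x := (<g,x>/<L_{l-1} x,x>) x;
             D := post_l(u + p x, f);
  Method B:  y := post_l(p x, 0);
             D := post_l(u,f) + (<f,y>/<L_l y,y>) y
end;
```

On level $k$ the function is applied to the current defect, and its result is added with the optimal steplength.

**Remark 4.1.** Each steplength costs one matrix-vector product and two inner products. Method B needs one extra post-smoothing per level. Computing a steplength from the smoothed correction is an idea from the work on overcorrection, cf. [6]. In Method B the steplength is taken with respect to the defect before any smoothing.

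**Remark 4.2.** In [9, Theorem 3] the optimized method is the coarse grid solver for one more level $k+1$, with a Galerkin relation between levels $k$ and $k+1$. Let $K=K_{k+1}$ and $w=p^*Kv\ne0$. After the coarse grid correction the error is $(I-P)Kv+pF(w)$. Its squared norm is

$$(1-q)\|(I-P)Kv\|^2+q\|Kv\|^2,\qquad q=\|F(w)\|^2/\|w\|^2 .$$

Thus Theorem 1 extends the bound on $q$ in part (b) of that theorem to optimization on all levels, and Theorem 3 sharpens part (d).

**Sharpness.** In the next theorem $J=\{0,\dots,k-1\}$. The suprema are over all $k$, all Galerkin hierarchies with the stated property, and all $v\neq0$.

**Theorem 4.** (a) Let $\mu\ge0$ and $0\le\sigma<1$. For hierarchies that satisfy (2) with some $\omega_l>0$, the supremum of $\|F(v)\|/\|v\|$ equals $(\mu+\sigma)/(1+\mu\sigma)$ if $\mu<1$. It equals $1$ if $\mu\ge1$.

(b) Let $0<\lambda<1$. For hierarchies with $\|M_l\|\le\lambda$ on all levels, the supremum is at least $\lambda$.

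*Proof.* In both constructions $L_l=I$ and $U_0=\mathbb R$. Moreover $U_l=U_{l-1}\oplus V_l$ with $V_l\neq\{0\}$, and for a fixed $\omega>0$

$$D_l(a\oplus b)\ \text{ is a positive multiple of }\ C_{l-1}(a)\oplus\omega b. \tag{9}$$

We first draw a conclusion from (9). Fix $\varepsilon>0$ and put $g=(1+\omega\varepsilon)^2/(1+\omega^2\varepsilon)$. If $Q=\|C_{l-1}(a)\|^2=(C_{l-1}(a),a)>0$ and $\|b\|^2=\varepsilon Q$, then (9) gives $\|C_l(a\oplus b)\|^2=gQ$. Starting from $v_0=1$ we obtain vectors $v_l$ with

$$\|C_l(v_l)\|^2=g^l,\qquad\|v_l\|^2=1+\varepsilon(1+g+\dots+g^{l-1}).$$

Let $s_l$ be the sine of the acute angle between $v_l$ and $C_l(v_l)$. As $l\to\infty$, $1-s_l^2$ tends to $\max\{0,(g-1)/\varepsilon\}$. As $\varepsilon\to0$, $(g-1)/\varepsilon$ tends to $1-(\omega-1)^2$. So $s_l$ can be made arbitrarily close to $\min\{1,|\omega-1|\}$.

(b) Take $V_l=\mathbb R$, $pa=a\oplus0$ and $K_l=I\oplus\sqrt\lambda$. Then $M_l=M_{l-1}\oplus\lambda$, and (9) holds with $\omega=1-\lambda$. Since $\|F(v_k)\|/\|v_k\|=s_k$, the claim follows.

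(a) The upper bounds are Theorem 1(a) and $\|F(v)\|\le\|v\|$. For the lower bound put $\omega=1+\mu$ and take

$$V_l=U_{l-1},\qquad K_l=I\oplus0,\qquad p_la=G_la\oplus(I-G_l^2)^{1/2}a,$$

with symmetric $0<G_l\le I$. Then $p^Tp=I$, so the hierarchy is Galerkin. Choosing $\omega_l=\omega$ for $l<k$, we get

$$B_l=\omega G_lB_{l-1}G_l\oplus I,\qquad D_l(a\oplus b)=G_lC_{l-1}(G_la)\oplus b .$$

For $1\le l<k$ let $G_l=\omega^{-1/2}I$. Then (9) holds on these levels, and $B_l=I$, $\|I-\omega B_l\|=\mu$ for all $l<k$.

Let $k\geq2$, $w=v_{k-1}$, $x=C_{k-1}(w)$ and $s=s_{k-1}$. In a suitable orthonormal basis, $w$ and $x$ are positive multiples of

$$(\sqrt{1-s},\sqrt{1+s},0,\dots)\quad\text{and}\quad(\sqrt{1+s},\sqrt{1-s},0,\dots).$$

In this basis put $G_k=\omega^{-1/2}\operatorname{diag}(1,\rho,1,\dots,1)$ with $\rho=\sqrt{(1-\sigma)/(1+\sigma)}$. The eigenvalues of $B_k$ are $1$ and $\rho^2$, so (2) holds with $\omega_k=1+\sigma$.

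Take $v=G_k^{-1}w\oplus0$. Then $D_k(v)=G_kx\oplus0$. With $a_\pm=\sqrt{(1\pm s)(1\pm\sigma)}$, these two vectors are multiples of $(a_-,a_+,0,\dots)$ and $(a_+,a_-,0,\dots)$. Hence

$$\frac{\|F(v)\|}{\|v\|}=\frac{a_+^2-a_-^2}{a_+^2+a_-^2}=\frac{s+\sigma}{1+s\sigma}.$$

Now let $s\to\min\{1,\mu\}$. $\square$

**Remark 4.3.** Take $\sigma=0$ and $0<\mu<1$ in the construction for (a). The basic operator $I-M_k$ has eigenvalues $1,\omega^{-1},\dots,\omega^{-k}$. The bounds $\lambda/(2-\lambda)$ and $\sqrt\lambda$ therefore tend to one exponentially in $k$, while Theorem 1(a) gives $\mu$ for every $k$.

Part (b) shows a limitation. If the basic cycle is already good, optimizing on all levels can lose the factor two that a single steplength guarantees. For small $\lambda$ the worst case lies between $\lambda$ and $\sqrt2\lambda$. We have not determined the exact constant.

**Remark 4.4.** Theorem 1(b) needs its hypothesis on the coarse levels. Take $L_l=I$, $U_0=\mathbb R$, $U_1=U_2=\mathbb R^2$, $p_1a=a\oplus0$, $p_2=I$, $J=\{0,1\}$ and

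$$K_1=\operatorname{diag}(0,2^{-1/2}),\qquad K_2=\operatorname{diag}(\tfrac12,\varepsilon),\qquad v=2\varepsilon\oplus1 .$$

Then $\|M_2\|=\varepsilon^2/2$. The steplength on level 1 is $6/5$, and $v-D_2(v)=(-\varepsilon/10)\oplus(2\varepsilon^2/5)$. So $\|F(v)\|=\varepsilon/10+O(\varepsilon^2)$ as $\varepsilon\to0$.

In terms of $\|M_k\|$ alone, the order of the bound $\|M_k\|^{1/2}$ from [4, Lemma 3.5 and Theorem 3.6] is thus correct. The example also shows that Theorem 3.8 in the arXiv version of [4] must be read as a comparison of two upper bounds, which is what its proof gives. The inequality $\|v-D_k(v)\|\le\|M_k\|\|v\|$ can fail.

**Aggregation for the Poisson equation.** Divide the unit cube in $\mathbb R^N$ into $2^l$ cells per direction. Let $A_l$ be the cell-centered $(2N+1)$-point Laplacian without mesh size factor, with Dirichlet conditions imposed by odd reflection. It is the Kronecker sum of $N$ matrices with quadratic form

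$$2u_1^2+\sum_{i=1}^{n-1}(u_{i+1}-u_i)^2+2u_n^2,\qquad n=2^l .$$

Let $p$ be piecewise constant prolongation. Then $p^TA_lp=2^{N-1}A_{l-1}$, so the operators $L_l=2^{-(N-1)l}A_l$ form a Galerkin hierarchy. The spectrum of $A_l/4$ lies in $(0,N]$.

We take $K_l=S(A_l/4)$, where $S$ is a real polynomial with

$$S(0)=1,\qquad|S(t)|\le|1-t|\ \text{ on }[0,N],\qquad|S(t)|\le\tfrac12\ \text{ on }[\tfrac12,N]. \tag{10}$$

For $N\le3$ two Richardson steps suffice, namely $S(t)=(1-t)(1-t/N)$. For any $N\ge2$ one can take $(1-t)(1-t/N)^{N-1}$, because $(t-1)e^{-t/2}\le2e^{-3/2}<1/2$.

**Lemma 4.5.** For this hierarchy, with (10) and all $\omega_l=2$, we have $\frac12I\le B_l\le\frac32I$ for all $l$.

*Proof.* Write $K=K_l$. We will show that

$$3KPK\le\tfrac12I+K^2,\qquad K(I-P)K\le\tfrac12I. \tag{11}$$

The lemma then follows by induction from $B_0=I$, since the bounds for $B_{l-1}$ and (1) give

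$$I-K^2+KPK\le B_l\le I-K^2+3KPK.$$

*Fourier decomposition.* In one dimension the vectors $\phi_j(i)=\sin(j\pi(i-\frac12)/n)$, $1\le j\le n$, are eigenvectors of $A_l/4$ with eigenvalues $\sin^2(j\pi/(2n))$. For $j\le n/2$ call this eigenvalue $s$. The $j$th coarse eigenvector is prolongated to a multiple of $\sqrt{1-s}\,\phi_j+\sqrt s\,\phi_{n-j}$, and $\phi_{n-j}$ has eigenvalue $1-s$.

Taking tensor products, we split $U_l$ into orthogonal blocks that are invariant under $K$ and $P$. On one block, $P=0$ and $A_l/4\ge I$. Every other block belongs to one coarse eigenvector, with parameters $s_1,\dots,s_N\in(0,\frac12]$. On such a block $P$ projects onto a unit vector $w$, and the smallest eigenvalue of $A_l/4$ is $x=\sum_is_i$.

If all $s_i<\frac12$, the eigenvectors in the block are indexed by $e\in\{0,1\}^N$. Their eigenvalues are $t_e=\sum_it_i(e_i)$, where $t_i(0)=s_i$ and $t_i(1)=1-s_i$. In the energy-orthonormal eigenvector basis, $w_e^2$ is proportional to

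$$t_e\prod_j\big(1-t_j(e_j)\big)=\sum_is_i(1-s_i)\prod_{j\ne i}\big(1-t_j(e_j)\big).$$

Regard the $e_j$ as independent random variables with $\Pr(e_j=1)=s_j$, and put $Y_i=\sum_{j\ne i}t_j(e_j)$. Then for every function $h$

$$\sum_ew_e^2h(t_e)=\sum_i\gamma_i\,\mathbb E\,\frac{h(s_i+Y_i)+h(1-s_i+Y_i)}2,\qquad\gamma_i=\frac{s_i(1-s_i)}{\sum_js_j(1-s_j)} . \tag{12}$$

In particular $0<w_0^2\le\frac12$.

On blocks where $A_l/4\ge\frac12I$ we have $K^2\le\frac14I$, and (11) is immediate. We may therefore assume $x<\frac12$.

*First inequality in (11).* Since $P$ has rank one, this inequality is equivalent to $\sum_e w_e^2h(t_e)\le1$ with $h=3S^2/(\frac12+S^2)$. In (12) put

$$t=s_i+Y_i,\qquad a=S(t)^2,\qquad b=S(1-s_i+Y_i)^2.$$

It suffices to show that $3a/(1+2a)+3b/(1+2b)\le1$, that is, $a+b+8ab\le1$. If $t\ge\frac12$, then $a,b\le\frac14$ and this holds. If $t<\frac12$, then $a\le(1-t)^2$ and $b\le(s_i-Y_i)^2\le t^2$. With $u=t(1-t)\le\frac14$ we get $a+b+8ab\le1-2u+8u^2\le1$.

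*Second inequality in (11).* Put $c_e=1-2S(t_e)^2$. We must show that $\sum_e c_ez_e^2\ge0$ for all $z\perp w$. For $e\ne0$ we have $c_e\ge\frac12$. So we may assume $c_0<0$, which implies $2(1-x)^2>1$. For $z\perp w$,

$$w_0^2z_0^2\le\Big(\sum_{e\ne0}w_e^2/c_e\Big)\Big(\sum_{e\ne0}c_ez_e^2\Big).$$

It therefore suffices to prove $\sum_ew_e^2/c_e\le0$.

Use (12) with $h=1/(1-2S^2)$ and fix $i$. With probability at least $1-x$, all $e_j$ with $j\ne i$ vanish. The two arguments of $h$ are then $x$ and $1+x-2s_i$, where $|x-2s_i|\le x$. By (10) the mean of the two values is at most

$$\frac12\Big(\frac1{1-2x^2}-\frac1{2(1-x)^2-1}\Big)=-\frac{2x(1-x)}{(1-2x^2)\big(2(1-x)^2-1\big)}\le-\frac{2x}{1-x}.$$

In the remaining cases, which have probability at most $x$, both arguments exceed $\frac12$ and the mean is at most $2$. So the expectation is at most $-2x+2x=0$. $\square$

We also consider the rescaled coarse grid operators $L_{l-1}=\alpha_l^{-1}p^TL_lp$, with the same smoothers. The Galerkin hierarchy has $\alpha_l=1$, and the value $1.8$ is used in [2].

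**Theorem 5.** For this model problem, with a smoother satisfying (10), the following holds in every dimension $N$ and for all $k\ge1$.

(a) Method B with Galerkin operators satisfies $\|\tilde F(v)\|\le0.94\,\|v\|$.

(b) Method A with $J=\{0,\dots,k-1\}$ and arbitrary $\alpha_l\in[1.8,3]$ satisfies $\|F(v)\|\le\frac78\|v\|$.

(c) Method A with $J=\emptyset$ and constant $\alpha_l=\alpha\in[1,2)$ has worst-case error reduction factor at least $1-C(\alpha/2)^k$, where $C$ depends only on $N$ and $S$.

*Proof.* (a) By Lemma 4.5, Theorem 2 applies with $\mu=\frac12$ and $\delta=\sqrt{2/3}$.

(b) Rescaling multiplies $T_l$ by $\alpha_l$. It leaves $R_l$, the map $T_l^*=K_lp$ and the operator norms on each level unchanged. With $\omega_{l-1}=2/\alpha_l$, formula (1) therefore produces the operators of Lemma 4.5. The spectrum of $\omega_{l-1}B_{l-1}$ lies in $[1/\alpha_l,3/\alpha_l]\subset[\frac13,\frac53]$. Apply Theorem 1(a) with $\omega_k=1$, $\mu=\frac23$ and $\sigma=\frac12$.

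(c) We use the Galerkin norms and the Galerkin maps $T_l$. Let $v_k$ be the normalized lowest eigenvector of $A_k$, and put $v_{l-1}=T_lv_l$. Each $v_l$ is a multiple of the lowest eigenvector of $A_l$.

For $l\ge2$ the corresponding block has all $s_i<\frac12$. Hence $\|v_{l-1}\|^2\le w_0^2\|v_l\|^2\le\frac12\|v_l\|^2$. Together with $\|v_0\|\le\|v_1\|$, this gives $\|v_l\|^2\le2^{l-k+1}$ for all $l$. Since $S(0)=1$, we also have $(R_lv_l,v_l)\le C_14^{-l}\|v_l\|^2$. Therefore

$$\big((I-M_k)v_k,v_k\big)=\sum_{l=0}^k\alpha^{k-l}(R_lv_l,v_l)\le4C_1(\alpha/2)^k .$$

This bounds the smallest eigenvalue $a$ of $I-M_k$. The largest eigenvalue $b$ is at least $\|R_k\|\ge\frac34$. By the equality case of the Kantorovich inequality, the worst-case factor for one optimized steplength is $(b-a)/(b+a)\ge1-2a/b$. $\square$

**Remark 4.6.** For $\alpha=1.8$, the cycle with one steplength on the finest level degenerates exponentially. The same steplength formula applied on all levels gives the uniform bound $7/8$.

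The comparison method in Lemma 4.5 is the V-cycle for the natural cell-centered hierarchy. The W-cycle and the variable V-cycle for that hierarchy are analyzed in [3]. Our lemma relies on constant coefficients and on (10). With a coefficient jump, the linear V-cycle with Richardson smoothing can diverge [10], and Theorem 5 makes no claim for that case.

## References

[1] R. Blaheta, A multilevel method with overcorrection by aggregation for solving discrete elliptic problems. J. Comput. Appl. Math. 24 (1988), 227–239.

[2] D. Braess, Towards algebraic multigrid for elliptic problems of second order. Computing 55 (1995), 379–393.

[3] J. H. Bramble, R. E. Ewing, J. E. Pasciak, J. Shen, The analysis of multigrid algorithms for cell centered finite difference methods. Adv. Comput. Math. 5 (1996), 15–29.

[4] X. Hu, P. S. Vassilevski, J. Xu, Comparative convergence analysis of nonlinear AMLI-cycle multigrid. SIAM J. Numer. Anal. 51 (2013), 1349–1369. Numbering as in arXiv:1202.1987.

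[5] A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning. SIAM J. Matrix Anal. Appl. 29 (2007), 1267–1280.

[6] S. Míka, P. Vaněk, A modification of the two-level algorithm with overcorrection. Appl. Math. 37 (1992), 13–28.

[7] A. Miraçi, J. Papež, M. Vohralík, A-posteriori-steered p-robust multigrid with optimal step-sizes and adaptive number of smoothing steps. SIAM J. Sci. Comput. 43 (2021), S117–S145.

[8] Y. Notay, P. S. Vassilevski, Recursive Krylov-based multigrid cycles. Numer. Linear Algebra Appl. 15 (2008), 473–487.

[9] A. Reusken, Steplength optimization and linear multigrid methods. Numer. Math. 58 (1991), 819–838.

[10] M. H. Wong, The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations. arXiv:2607.23391 (2026).
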